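\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large\bf The Price of Pure Differential Privacy for Bayesian Synthetic Counts,
with an Application to Spatial Disease Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textsc{Summary.}
Many Bayesian synthesizers satisfy $(\eps,\delta)$-differential privacy as they
stand, whereas pure privacy ($\delta=0$) has usually required truncation or very
informative priors. We determine what it costs to remove $\delta$ when the prior
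is arbitrary. Suppose that a posterior draw for a table with $I$ cells is
$(\eps,\delta)$-private and that $\delta$ is small. We give a randomization of
the input that makes the draw purely private with budget $\eps+O(\log(I)/T)$.
With high probability it leaves unchanged any table whose nonzero counts are at
least $T$. We then construct priors showing that the term $\log(I)/T$ is necessary
whenever $T\ge1/\eps$. Thus $\delta$ can be removed from every posterior sampler,
at a constant factor in the budget, exactly when $T$ is at least of order
$\log(I)/\eps$. At this threshold $\delta$ need only be polynomially small in $I$.
No such threshold exists for general mechanisms. Finally, we show that small
counts are harmless in the latent Gaussian models of disease mapping. If the prior
makes it likely that all relative risks are within a factor $e^\eps$ of each
other, then the untruncated synthesizer is close in total variation, on every
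table, to a purely private one with budget barely above $\eps$.

\section{Introduction}

Systems such as CDC WONDER publish death counts by county, age, race, sex and
cause, and protect them by suppressing small counts. A proposed replacement is to
publish synthetic counts drawn from a Bayesian model. \citet{qw} did so with the
conditional autoregressive (CAR) models of \citet{bym} and \citet{mcar}, which
capture spatial dependence, but gave no formal privacy guarantee. \citet{quicka}
obtained differential privacy \citep{dmns} with independent gamma priors, which
must be very informative. \citet{quickb} proposed to weaken those priors by
truncating the synthetic counts to a range fixed in advance. That paper presents
truncation as an alternative to the relaxation of \citet{map}, in which privacy
may fail with probability $\delta$, and it warns that the results depend heavily
on the quality of the prior information.

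This leaves a general question. An agency has a model that it trusts, and the
model's posterior is private up to a small $\delta$. Can the agency obtain pure
privacy while releasing essentially what the model would have released?

A posterior draw is purely private when the log-likelihood is bounded
\citep{dim,wfs}. Approximate and R\'enyi guarantees hold more widely
\citep{minami,gll,zl}. For general mechanisms, approximate privacy allows strictly
more than pure privacy does \citep{de}. The generic conversion of \citet{lin}
takes $\log(1/\delta)$ at least of the order of the output dimension, which here
is the number of cells, $I$. The closest work concerns query release.
\citet{fitz} made a multiplicative weights algorithm purely private by passing to
an upper envelope of its likelihood. \citet{zou} did so efficiently, by adding
noise to each input cell with a small probability. Zou's argument applies when the
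second derivatives of the log-likelihood in the counts are bounded below at all
real inputs, including negative ones. An $(\eps,\delta)$ guarantee on actual
tables does not supply such a bound.

In this paper we answer the question from the $(\eps,\delta)$ guarantee alone.
The answer turns on the smallest nonzero count, the same quantity that suppression
rules address. Section~\ref{sec:methods} gives a conversion that works for every
prior, a matching lower bound, and a stronger result for spatial models.
Section~\ref{sec:illus} evaluates the bounds for a table of the size studied by
\citet{quickb}, and Section~\ref{sec:disc} discusses their limits. All proofs are
in the appendices.

\section{Methods}\label{sec:methods}

\subsection{Notation and definitions}

A table is a vector $y\in\N^I$, where $\N=\{0,1,\dots\}$. Let
$y_i\mid\theta\sim\mathrm{Pois}(n_ie^{\theta_i})$ independently, with public
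$n_i>0$, and give the vector of log rates $\theta$ any prior $\pi$. The posterior
is
\begin{equation}\label{eq:post}
P_y(d\theta)=p_y(\theta)\,\nu(d\theta),\qquad
p_y(\theta)=\exp\{\ip{y}{\theta}-\Lambda(y)\},
\end{equation}
where $\nu(d\theta)=\exp(-\sum_in_ie^{\theta_i})\pi(d\theta)$ and $\Lambda(y)$ is
the log normalizing constant. We call any family~\eqref{eq:post} with $\Lambda$
finite on $\N^I$ a \emph{posterior sampler}. The class is not limited to Poisson
models. Taking $\theta_i$ to be the log-likelihood of a record of type $i$ gives
every model for independent, identically distributed records with positive
likelihoods. Tempered posteriors and exponential mechanisms with additive scores
also have this form.

A mechanism $Q=(Q_y)$ is \emph{$(\eps,\delta)$-private} if
\begin{equation}\label{eq:dp}
Q_{y'}(A)\le e^\eps Q_y(A)+\delta
\end{equation}
for all events $A$ whenever $\|y-y'\|_1=1$. It is \emph{$\eps$-private} if this
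holds with $\delta=0$. \citet{quickb} treats the total $y_\cdot=\sum_iy_i$ as
public and requires~\eqref{eq:dp}, with $\delta=0$, when one event moves between
cells. We call this \emph{$\eps$-privacy for a fixed total}. It is implied by
$(\eps/2)$-privacy.

Synthetic tables are generated from a draw of $\theta$ and public information.
Hence upper bounds on privacy loss and on total variation distance, $\TV$, pass
from $\theta$ to any number of synthetic tables generated from that one draw.

For an integer $T\ge1$, the tables with no small counts are
\[
\Y_T=\{y\in\N^I:\ \text{for each $i$, either } y_i=0\text{ or }y_i\ge T\}.
\]
In particular, $\Y_1$ contains every table.

\subsection{Removing $\delta$ under an arbitrary prior}

Fix $T$ and a tolerance $\gamma\in(0,1)$. Put $r=\gamma/I$ and $\rho=r/(24T^2)$.
From $y$ we form a table $x$, treating the cells independently.
\begin{enumerate}
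\item With probability $r$, set $x_i=\max(y_i+\zeta_i,0)$, where $\zeta_i$ is an
integer with $\Pr(\zeta_i=u)\propto e^{-|u|/T}$.
\item Otherwise, if $y_i=0$ or $y_i\ge T$, set $x_i=y_i$. If $0<y_i<T$, set
$x_i=T$ with probability $1/(1+\rho^{2y_i/T-1})$ and $x_i=0$ with the remaining
probability.
\end{enumerate}
We then release a draw from $P_x$, keeping $x$ secret. Call the resulting law
$Q_y$. The rare perturbation in the first step is a discrete form of the device of
\citet{zou}.

\begin{thm}\label{thm:upper}
Let $P$ be any $(\eps,\delta)$-private posterior sampler with
$\delta\le e^{-3\eps T}/(200T)$. Then $Q$ is $\eps'$-private on all of $\N^I$,
where
\begin{equation}\label{eq:price}
\eps'=\eps+\frac2T\log\frac{24\,T^2I}{\gamma},
\end{equation}
and $\TV(Q_y,P_y)\le\gamma$ for every $y\in\Y_T$.
\end{thm}

The randomization does not depend on the prior, and the bound does not depend on
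the number of events. The main step of the proof (Appendix~\ref{app:upper}) shows
that the failures allowed by $\delta$ have a rigid form. If one more event makes
an output much more than $e^\eps$ times as likely, then $T$ more events make it
exponentially more likely. The rare perturbation therefore already produces that
output often enough to mask the failure.

Small counts need no rounding if the prior has $T$ events per cell to spare.

\begin{cor}\label{cor:spare}
Suppose that~\eqref{eq:post} is defined and $(\eps,\delta)$-private on all integer
vectors with entries at least $-T$, with $\delta$ as in Theorem~\ref{thm:upper}.
Then there is an $\eps'$-private mechanism, with $\eps'$ as in~\eqref{eq:price},
that is within $\gamma$ of $P_y$ in total variation for every $y\in\N^I$.
\end{cor}

\noindent To see this, apply Theorem~\ref{thm:upper} to the posterior sampler
$x\mapsto P_{x-T\one}$ and run it on $y+T\one\in\Y_T$.

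\subsection{Small counts are a real obstacle}

One might suspect that the restriction to $\Y_T$ is a defect of our mechanism. In
fact no mechanism avoids it, whatever its running time.

\begin{thm}\label{thm:lower}
Let $I$ exceed an absolute constant, and let $\eps\ge I^{-1/100}$ and $T\ge1$.
There is a prior with finite support whose posterior sampler $P$ is
$(\eps,\exp(-I^{1/30}))$-private on all of $\N^I$ and has the following property.
If $Q$ is $\eps'$-private, even if only for a fixed total, and
$\TV(Q_y,P_y)\le1/2$ for all $y\in\{0,T\}^I$, then
\[
\eps'\ge\frac{1}{1200}\min\Big(\eps,\frac1T\Big)\log I .
\]
\end{thm}

To compare the two theorems, fix $\gamma\le1/2$ and let $I^{-1/100}\le\eps\le1$.
For $1/\eps\le T\le\lceil\log(I)/\eps\rceil$ and large $I$, the condition of
Theorem~\ref{thm:upper} holds with $\delta=I^{-4}$. In this range, the pure budget
needed to imitate the worst $(\eps,I^{-4})$-private posterior sampler on $\Y_T$ is
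\[
\Theta\!\left(\frac{\log I}{T}\right).
\]
Since $\Y_T$ shrinks as $T$ grows, \emph{a budget of order $\eps$ suffices for all
such samplers if and only if $T$ is at least of order $\log(I)/\eps$.}

This threshold is particular to posterior sampling. Take the sampler of
Theorem~\ref{thm:lower} for threshold $1$, and apply it to the table with entries
$\max(y_i-T,0)$. The result is a mechanism with the same $(\eps,\delta)$ guarantee.
Imitating it on $\{T,T+1\}^I\subset\Y_T$ requires a budget of order at least
$\eps\log I$, however large $T$ is.

The prior in Theorem~\ref{thm:lower} makes the posterior decode a long message
written in the table. A general mechanism could test whether the table is near a
codeword and stop if it is not. A posterior cannot simply do this, because its log
weights are affine in the counts, and a tie between two distant parameter values
on any table would destroy privacy. The construction in Appendix~\ref{app:lower}
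reads the message in about $\log I$ pieces and confirms each piece against a
pattern of empty cells. It relies on the fact that those counts cannot fall below
zero.

\subsection{Spatial models}

For the priors used in disease mapping, the obstacle disappears. Absorb the public
reference rates into $n_i$ and let
\begin{equation}\label{eq:lgm}
\theta=\beta\one+G,\qquad G\sim N(0,\Sigma),
\end{equation}
with a flat prior on $\beta$ and any known, possibly singular, covariance
$\Sigma$. This covers regression terms, the model of \citet{bym} and multivariate
CAR models, with variance components fixed and intrinsic effects constrained to sum
to zero.

\begin{thm}\label{thm:spatial}
In model~\eqref{eq:lgm}, suppose that the prior satisfies
\[
\Pr\big(\max_iG_i-\min_iG_i>\eps\big)\le\alpha,\qquad 0<\alpha\le0.15 .
\]
For any populations and any total $y_\cdot\ge1$, there is a mechanism $Q$ that is
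$(\eps+\alpha)$-private for that fixed total and satisfies $\TV(Q_y,P_y)\le\alpha$
for every table $y$ with that total.
\end{thm}

As with prior predictive truncation, the budget is read off a range that the prior
considers plausible. Here, however, nothing is truncated. Restricting the prior to
$\{\max G-\min G\le\eps\}$ would give budget $2\eps$ by the usual bounded
likelihood argument, and no released pair of relative risks could then have a
ratio above $e^\eps$. The mechanism of Theorem~\ref{thm:spatial} follows the
posterior even when the data place it far outside that range.

The mechanism is the normalized likelihood envelope used by \citet{fitz}. The new
ingredient (Appendix~\ref{app:spatial}) is an inequality stating that any number
of exponential tilts of a strongly log-concave density are at least as hard to
tell apart as the corresponding Gaussians. For two tilts this follows from
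\citet{gll}.

\section{Illustrative Analysis}\label{sec:illus}

The Pennsylvania table of \citet{quickb} has 26,116 deaths in $I=47{,}034$ cells
from 67 counties. We use only these dimensions and do not reanalyze the data. With
$\gamma=0.01$, the term added to $\eps$ in~\eqref{eq:price} is $4.63$ for $T=10$
and $0.56$ for $T=100$. Rounding at such thresholds would ruin so sparse a table,
so the relevant results here are Corollary~\ref{cor:spare} and
Theorem~\ref{thm:spatial}.

Suppose that $G$ has $J$ distinct coordinates and that $\Var(G_i-G_j)\le v$ for
all pairs. By a union bound, Theorem~\ref{thm:spatial} applies with
\[
\eps=\sqrt{2v\log\{J^2/(2\alpha)\}} .
\]
In the model of \citet{bym} on a connected map, with CAR variance $\tau^2$ and
unstructured variance $\sigma^2$, we may take $v=\tau^2R_{\max}+2\sigma^2$. Here
$R_{\max}$ is the largest effective resistance in the adjacency graph.

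Take $\alpha=0.01$ and $v=0.02$, so that a log rate ratio has prior standard
deviation up to about $0.14$. The pure budget $\eps+\alpha$ is then at most $0.72$
with one effect per county, and at most $1.02$ with one effect per cell. In both
cases the private synthetic table can be coupled to equal the model's own
synthetic table with probability at least $0.99$, whatever the true counts are.

\section{Discussion}\label{sec:disc}

For posterior samplers, the gap between approximate and pure privacy comes from
counts that are positive but below about $\log(I)/\eps$. Without such counts, one
randomization removes a polynomially small $\delta$ under every prior, at a
constant factor in the budget. With them, the budget may have to grow by a factor
of order $\log I$, and more must be known about the prior. Spare prior events and
Gaussian random effects are two kinds of structure that suffice.

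The results have several limits. Theorems~\ref{thm:upper} and~\ref{thm:lower}
match only up to constants, and only for $T\ge1/\eps$. This includes every $T$ when
$\eps=1$, but for small $\eps$ we do not know whether $O(\eps\log I)$ always
suffices on all tables. Theorem~\ref{thm:upper} assumes that the posterior draw is
private, which is stronger than assuming this of one synthetic table, and it
assumes exact sampling.

Theorem~\ref{thm:spatial} needs the variance components to be public or to be
chosen with a separate privacy budget, so it does not cover the hyperpriors of a
fully Bayesian analysis. We also have no efficient way to sample its mechanism.
The smoothing of \citet{zou}, combined with the covariance bound quoted in
Appendix~\ref{app:spatial}, gives an alternative that needs just one posterior
draw. Its budget is of order $\{\max_i\Sigma_{ii}\log(I/\gamma)\}^{1/2}$, which
takes no advantage of correlation in the prior.

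\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix a cell $i$ and the counts in all other cells. Write $P_s$, $f_s(\theta)$ and
$\Lambda(s)$ for the objects in~\eqref{eq:post} when cell $i$ has count $s$.

\begin{lem}\label{lem:rigid}
Under the assumptions of Theorem~\ref{thm:upper}, for every $\theta$,
\[
f_{s\pm1}\le e^{\eps+2/T}f_s^{\,1-1/T}f_{s\pm T}^{\,1/T}.
\]
The upper signs hold for $s\ge0$ and the lower signs for $s\ge T$.
\end{lem}

\begin{proof}
Let $\Delta_s=\Lambda(s+1)-\Lambda(s)$, so that
$f_{s+1}/f_s=e^{\theta_i-\Delta_s}$. Since $\Lambda$ is convex, $\Delta_s$ is
nondecreasing. Put $\eps_1=\eps+1/T$ and $\delta_1=2T\delta$. Then
$\delta_1e^{3\eps_1T}\le e^3/100<1/4$.

For $B=\{\theta_i>\Delta_s+\eps_1\}$, privacy gives
$P_{s+1}(B)\le e^\eps P_s(B)+\delta\le e^{-1/T}P_{s+1}(B)+\delta$. Hence
$P_s(B)\le P_{s+1}(B)\le\delta_1$. The lower tail is treated in the same way, with
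$s$ and $s+1$ exchanged. Thus, under both $P_s$ and $P_{s+1}$,
\begin{equation}\label{eq:tails}
\Pr(\theta_i>\Delta_s+\eps_1)\le\delta_1,\qquad
\Pr(\theta_i<\Delta_s-\eps_1)\le\delta_1 .
\end{equation}

Let $A=\{\theta_i\le\Delta_s+\eps_1\}$. We claim that $P_{s+u}(A)\ge1/2$ for
$0\le u\le T$. This holds for $u=0$. If it holds for $u-1$, the lower tail bound at
$s+u-1$ forces $\Delta_{s+u-1}\le\Delta_s+2\eps_1$. The upper tail bound then gives
$P_{s+u}(\theta_i>\Delta_s+3\eps_1)\le\delta_1$. On the rest of $A^c$ we have
$f_{s+u}/f_s\le e^{u(\theta_i-\Delta_s)}\le e^{3\eps_1T}$, and
$P_s(A^c)\le\delta_1$ by~\eqref{eq:tails}. So
$P_{s+u}(A^c)\le\delta_1+\delta_1e^{3\eps_1T}\le1/2$, which proves the claim.

Bounding $f_{s+T}/f_s$ on $A$ now yields
\[
\tfrac12\le P_{s+T}(A)\le\exp\{T(\Delta_s+\eps_1)-\Lambda(s+T)+\Lambda(s)\}.
\]
Therefore $\Lambda(s+T)-\Lambda(s)\le T\Delta_s+T\eps+2$. For every $\theta$, it
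follows that
\[
\log(f_{s+T}/f_s)\ge T\log(f_{s+1}/f_s)-T\eps-2,
\]
which is the assertion with upper signs. Only $P_s,\dots,P_{s+T}$ were used. The
sequence $P_s,P_{s-1},\dots,P_{s-T}$ has the same form with $-\theta_i$ in place of
$\theta_i$, and this gives the lower signs.
\end{proof}

Now fix $\theta$ as well. When $y_i=s$, let $g(s)$ and $m(s)$ be the expectations
of $f_{x_i}$ under steps 1 and 2 of the randomization, respectively. Put
$h=(1-r)m+rg$. The geometric noise satisfies
$\Pr(\zeta_i=u)\ge e^{-1}\tanh\{1/(2T)\}\ge1/(6T)$ for $|u|\le T$. Hence, for
$s,s',t\in\N$ with $|s-s'|=1$ and $|s-t|\le T$,
\begin{equation}\label{eq:g}
g(s')\le e^{1/T}g(s),\qquad f_t\le6T\,g(s).
\end{equation}
Note that $e^{\eps'}=e^\eps\rho^{-2/T}$ and $\rho<e^{-2}$. We show that
\begin{equation}\label{eq:m}
m(s')\le e^{\eps'}\{m(s)+12T\rho\,g(s)\}.
\end{equation}

Suppose first that $s,s'\ge T$, with $s'=s\pm1$. Then $m(s)=f_s$ and
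$m(s')=f_{s'}$. Lemma~\ref{lem:rigid}, the weighted arithmetic--geometric mean
inequality and~\eqref{eq:g} give
\[
f_{s'}\le e^{\eps+2/T}\rho^{-1/T}f_s^{\,1-1/T}(\rho f_{s\pm T})^{1/T}
\le e^{\eps'}\Big(f_s+\frac{\rho}{T}f_{s\pm T}\Big)
\le e^{\eps'}\{f_s+6\rho\,g(s)\}.
\]

Suppose instead that $s,s'\le T$. Then $m(s)=(1-w_s)f_0+w_sf_T$, where $w_s$ is
within $\rho$ of $\ell_s=1/(1+\rho^{2s/T-1})$, including at $s=0$ and $s=T$. Each
of $\ell_s$ and $1-\ell_s$ changes by a factor of at most $\rho^{-2/T}$ from $s$ to
$s'$. Only one of the two mixture weights increases. If its old value is $w$, its
new value is at most $\rho^{-2/T}(w+\rho)+\rho\le e^{\eps'}(w+2\rho)$. Since
$f_0,f_T\le6Tg(s)$, we again obtain~\eqref{eq:m}.

Finally, $12T\rho=r/(2T)$ and
$e^{1/T}\le e^{\eps'}e^{-1/T}\le e^{\eps'}\{1-1/(2T)\}$. So~\eqref{eq:g}
and~\eqref{eq:m} imply
\[
h(s')\le e^{\eps'}(1-r)m(s)+r\Big(\frac{e^{\eps'}}{2T}+e^{1/T}\Big)g(s)
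\le e^{\eps'}h(s).
\]
The density of $Q_y$ is the average of $h(y_i)$ over the randomized counts in the
other cells, whose law does not depend on $y_i$. Thus $Q$ is $\eps'$-private. For
$y\in\Y_T$ we have $\Pr(x\ne y)\le Ir=\gamma$, which gives the total variation
bound. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the scaled variables $\xi=y/T$ and $\vartheta=T\theta$, so that
$\ip y\theta=\ip\xi\vartheta$. For a set $F$ of cells, write
$\xi(F)=\sum_{i\in F}\xi_i$.

\subsection{Parameters and codes}

For an integer $S$, put $q=2^S$, $\kappa=\lceil q^{1/10}\rceil$ and $k=S\kappa$.
Take the largest $S$ with $2kq\le I$. For large $I$ we have $I\le q^{6/5}$, and so
$S\ge\log I$. Set
\[
a=\frac{\min(\eps T,1)}4,\quad L=S^2,\quad s=\frac aL,\quad
H=\frac{a^2k}{320L^3},\quad B=\lfloor e^{ak/64}\rfloor,\quad
M=\lfloor q^{1/4}\rfloor .
\]
Then $q^{-1/40}\le a\le1/4$. Comparing powers of $q$ shows that, for large $I$,
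\begin{equation}\label{eq:par}
H\ge q^{1/21},\qquad \frac{Ms^2}{10k}\ge2\log B .
\end{equation}

We need two codes indexed by $v\in[B]=\{1,\dots,B\}$. The first consists of words
$c_v\in\{0,1\}^k$ at pairwise Hamming distance at least $k/4$. These can be chosen
greedily, since a ball of radius $k/4$ has at most $2^ke^{-k/8}$ points.

The second consists of sets $K_v\subset[\kappa]\times[q]$ of size $\kappa$ with
the following property.
\begin{itemize}
\item[$(*)$] Any set of at most $M$ points contains half or more of $K_v$ for fewer
than $M$ values of $v$.
\end{itemize}
To obtain them, let each $K_v$ contain one independent uniform point from each of
the $\kappa$ rows. A given set of size $M$ contains half of $K_v$ with probability
at most $2^\kappa(M/q)^{\kappa/2}\le2^\kappa q^{-3\kappa/8}$. Since
$B\le q^{\kappa/8}$, the probability that $(*)$ fails is at most
$(\kappa q\cdot B\cdot2^\kappa q^{-3\kappa/8})^M<1$.

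\subsection{The prior}

There are $kq$ \emph{data cells} $(b,w)$, with $b\in[k]$ and $w\in\{0,1\}^S$. Those
with first coordinate $b$ form \emph{block} $b$, whose total under $\xi$ we denote
by $N_b$. There are also $kq$ \emph{key cells}, indexed by
$[S]\times[\kappa]\times[q]$. On any remaining cells we set $\vartheta_i=0$. For
$j\in[S]$, $v\in[B]$ and a sequence $\mathbf v=(v_1,v_2,\dots)$ in $[B]$, define
\[
D_{j,v}=\{(b,w):w_j\ne c_v(b)\},\qquad K_{j,v}=\{j\}\times K_v,\qquad
F_j(\mathbf v)=\bigcup_{l\le j}(D_{l,v_l}\cup K_{l,v_l}).
\]
Let $j(p)=\lceil p/S\rceil$ and $\tau_p=H(L+1-p)$. The prior is a mixture over
\emph{states}, each of which has a position, a vector and a weight.
\begin{itemize}
\item The \emph{root states} have position $0$ and weight $1$. One has vector $0$,
and for each pair $(j,v)$ there is one with vector $-a\one_{D_{j,v}}$.
\item For each position $p\in[L]$ and each $\mathbf v\in[B]^{j(p)}$, there is a
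state with vector $-a\sum_{t=1}^p\one_{F_{j(t)}(\mathbf v)}$ and weight
$\exp(\sum_{t=1}^p\tau_t)$.
\end{itemize}
Next define
\[
\Gamma(\xi)=\sum_{b=1}^k\log\cosh\{s(N_b-1)\}
+\sum_{\text{key cells }i}\log\cosh\{s(\xi_i-1)/\sqrt k\}\ \ge\ 0 .
\]
Expanding the product of the hyperbolic cosines shows that
$e^{\Gamma(\xi)}=\int e^{\ip\xi u}\lambda(du)$ for a positive, finitely supported
measure $\lambda$ on $[-s,s]^I$. For a state at position $p$, take the
$(L-p)$-fold convolution of $\lambda$, translate it by the state's vector, and
multiply it by the state's weight. Let $\nu$ be the sum of these measures, regarded
as a measure for $\vartheta$. It has finite support, so it arises
in~\eqref{eq:post} from a proper prior for any choice of the $n_i$.

Given the state, every coordinate of $\vartheta$ is within $Ls=a$ of the state's
vector. After we divide by the common factor $e^{L\Gamma(\xi)}$, the posterior
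weight of state $(p,\mathbf v)$ and the total posterior weight of the root states
are
\begin{equation}\label{eq:W}
W(p,\mathbf v)=\exp\sum_{t=1}^p
\big\{\tau_t-\Gamma(\xi)-a\,\xi(F_{j(t)}(\mathbf v))\big\},
\qquad Z=1+\sum_{j,v}e^{-a\xi(D_{j,v})}.
\end{equation}

\subsection{The posterior is concentrated on every table}

\begin{lem}\label{lem:conc}
For every $\xi\ge0$, some cube of side $4a$ contains $\vartheta$ with posterior
probability at least $1-\delta_0$, where $\delta_0=5Le^{-H}$.
\end{lem}

\begin{proof}
It suffices to confine the state's vector to a cube of side $2a$. We use the bound
$\log\cosh(u/2)\ge u^2/10$ for $0\le u\le1$, and we write $\Gamma=\Gamma(\xi)$.

\medskip\noindent\emph{Case 1: $\Gamma\ge4HL$.}
Let $Y_l=\sum_ve^{-aS\xi(K_{l,v})}$. We first show that $Y_l\le e^{\Gamma/2}$. Call
a key cell \emph{low} if $\xi_i<1/2$. If more than $M$ key cells are low, then
$\Gamma\ge Ms^2/(10k)\ge2\log B$ by~\eqref{eq:par}, and $Y_l\le B\le e^{\Gamma/2}$.
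Otherwise $(*)$ shows that $\xi(K_{l,v})\ge\kappa/4$ for all but at most $M$ values
of $v$. Then $Y_l\le M+Be^{-ak/4}\le M+1\le e^{\Gamma/2}$.

For $j=j(p)$, nonnegativity of $\xi$ gives
\[
\sum_{t\le p}\xi(F_{j(t)}(\mathbf v))\ge S\sum_{l<j}\xi(K_{l,v_l})+\xi(D_{j,v_j}).
\]
Since $\tau_t\le HL$ and $j-1\le p$, it follows from~\eqref{eq:W} that
\[
\sum_{\mathbf v}W(p,\mathbf v)\le e^{p(HL-\Gamma)}\,Z\prod_{l<j}Y_l
\le Ze^{p(HL-\Gamma/2)}\le Ze^{-pHL}.
\]
So the state is a root state except with probability at most $Le^{-H}$. All root
vectors lie in $[-a,0]^I$.

\medskip\noindent\emph{Case 2: $\Gamma<4HL$.}
At most $40HL/s^2=k/8$ blocks have $N_b<1/2$. If $c_v(b)\ne c_{v'}(b)$, then
$D_{j,v}\cup D_{j,v'}$ contains all of block $b$. Hence for $v\ne v'$,
\[
\xi(D_{j,v})+\xi(D_{j,v'})\ge\tfrac12(k/4-k/8)=k/16 .
\]
Let $v_j^*$ minimize $\xi(D_{j,v})$. Every other $v$ has $\xi(D_{j,v})\ge k/32$, so
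\[
\sum_{v\ne v_j^*}e^{-a\xi(D_{j,v})}\le\eta:=e^{-ak/64}\le e^{-20HL^3}.
\]
In particular $1\le Z\le3S$.

Call a non-root state \emph{correct} if its sequence is an initial segment of
$\mathbf v^*=(v_1^*,\dots,v_S^*)$. We have
$\sum_{t\le p}\xi(F_{j(t)}(\mathbf v))\ge\sum_{l\le j(p)}\xi(D_{l,v_l})$ and
$\sum_t\tau_t\le HL^2$. The incorrect non-root states therefore have total weight
at most
\[
Le^{HL^2}\{(1+\eta)^S-1\}\le e^{-H}.
\]
As $Z\ge1$, this also bounds their posterior probability.

The correct state at position $p$ has weight $W_p=\exp(g_1+\dots+g_p)$, where
$g_t=\tau_t-\Gamma-a\xi(F_{j(t)}(\mathbf v^*))$. Put $W_0=1$, the weight of the
root state with vector $0$. The sets $F_j(\mathbf v^*)$ increase with $j$ and
$\xi\ge0$, so $g_{t+1}\le g_t-H$. Let $p^*$ be the number of positive $g_t$. Then
$W_p\le e^{-H}W_{p^*}$ whenever $|p-p^*|\ge2$. If $p^*\ge2$, we also have
$Z\le3Se^{-H}W_{p^*}$.

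Thus, except with probability $(1+L+3S)e^{-H}\le\delta_0$, either the state is
correct with $|p-p^*|\le1$, or it is a root state and $p^*\le1$. Advancing one
position changes each coordinate of the vector by $0$ or $-a$. The vectors of all
these states therefore lie in one cube of side $2a$.
\end{proof}

\subsection{Privacy and the lower bound}

If $y'$ is obtained by adding or removing one event in cell $i$, then
$dP_{y'}/dP_y=e^{\pm\theta_i}/\int e^{\pm\theta_i}dP_y$. On the cube that
Lemma~\ref{lem:conc} provides for $y$, this ratio is at most
$e^{4a/T}/(1-\delta_0)$. Everywhere it is at most $e^L$, because
$\vartheta\in[-a(L+1),a]^I$. Since $4a/T\le\min(\eps,1)$,
\[
P_{y'}(A)\le e^\eps P_y(A)+(2e+e^L)\delta_0 .
\]
By~\eqref{eq:par} and $I\le q^{6/5}$, the last term is below $\exp(-I^{1/30})$ for
large $I$. This is the stated privacy guarantee.

For $\mathbf v\in[B]^S$, define $\xi^{\mathbf v}\in\{0,1\}^I$ to be $1$ exactly on
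the data and key cells outside $F_S(\mathbf v)$. Block $b$ then has a single
occupied cell, namely $(b,(c_{v_1}(b),\dots,c_{v_S}(b)))$, and exactly $k$ key
cells are empty. The tables $y^{\mathbf v}=T\xi^{\mathbf v}$ are distinct, have the
same total, and are within $\ell_1$ distance $4kT$ of one another.

At $\xi^{\mathbf v}$ we have $\Gamma\le s^2/2<H$. So Case 2 applies, with
$\mathbf v^*=\mathbf v$ and $p^*=L$. With probability at least $1-\delta_0$ the
state is correct and has position $L-1$ or $L$. Then $\vartheta_i\le-a(S-2)<-a$ on
$F_S(\mathbf v)$, while $\vartheta_i\ge-a$ elsewhere. The events
$A_{\mathbf v}=\big\{\{i:\vartheta_i<-a\}=F_S(\mathbf v)\big\}$ are thus disjoint,
and $P_{y^{\mathbf v}}(A_{\mathbf v})\ge3/4$.

We finish with the standard packing argument \citep{ht}. A mechanism $Q$ as in the
theorem has $Q_{y^{\mathbf v}}(A_{\mathbf v})\ge1/4$. Fix one of these tables, $y$.
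Under either notion of privacy, iterating~\eqref{eq:dp} gives
\[
1\ge\sum_{\mathbf v}Q_y(A_{\mathbf v})\ge\tfrac14B^Se^{-4kT\eps'} .
\]
Hence, for large $I$,
\[
\eps'\ge\frac{S\log B-\log4}{4kT}\ge\frac{aS}{300T}
\ge\frac1{1200}\min\Big(\eps,\frac1T\Big)\log I ,
\]
as claimed. \qed

\medskip
Because $\nu$ has finite support, a Poisson table drawn with sufficiently large
$n_i$ identifies $\theta$ with probability near one. The same lower bound then
applies to the release of that synthetic table alone.

\section{Proof of Theorem~\ref{thm:spatial}}\label{app:spatial}

Let $\phi_t$ be the density of $N(0,t\,\mathrm{Id})$, let $\Phi$ be the standard
normal distribution function, and let $|\cdot|$ be the Euclidean norm. We use two
classical facts.
\begin{itemize}
\item A density proportional to $e^{-V}$, with $V$ smooth and
$\nabla^2V\succeq c\,\mathrm{Id}$ for some $c>0$, has covariance at most
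$c^{-1}\mathrm{Id}$ \citep{bl}.
\item If $U$ is a standard Gaussian vector and $\Pr(U\in C)\ge\Phi(z)$, then
$\Pr\{\mathrm{dist}(U,C)\le t\}\ge\Phi(z+t)$ for all $t\ge0$ \citep{borell}.
\end{itemize}

\begin{lem}\label{lem:comp}
Let $V$ be smooth on $\R^d$ with $\nabla^2V\succeq\mathrm{Id}$, and let $\psi_b$ be
the density proportional to $e^{\ip bu-V(u)}$. For all $b_1,\dots,b_J\in\R^d$ and
$c_1,\dots,c_J>0$,
\[
\int\max_jc_j\psi_{b_j}(u)\,du\le\int\max_jc_j\phi_1(u-b_j)\,du .
\]
\end{lem}

\begin{proof}
We interpolate in the manner of \citet{slepian}. For $t>0$ and $u,w\in\R^d$, put
\[
f_j(t,u,w)=c_j\,(\psi_{b_j}*\phi_t)(u)\,\phi_{1+1/t}(w-b_j).
\]
Then $\partial_tf_j=\frac12\Delta_uf_j-\frac1{2t^2}\Delta_wf_j$, where $\Delta$ is
the Laplacian. Fix $m\ge2$, let $\Psi(f)=(\sum_jf_j^m)^{1/m}$, and let
$F(t)=\iint\Psi(f)\,du\,dw$. Denoting partial derivatives of $\Psi$ by subscripts
and integrating by parts, we get
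\[
F'(t)=-\frac12\iint\sum_{j,l}\Psi_{jl}(f)
\big\{\ip{\nabla_uf_j}{\nabla_uf_l}-t^{-2}\ip{\nabla_wf_j}{\nabla_wf_l}\big\}.
\]
These steps are valid because $|\Psi_j|\le1$ and $|\Psi_{jl}|\le m/\Psi$, while
Gaussian convolutions have integrable derivatives and finite Fisher information,
locally uniformly in $t$.

Put $\omega_{jl}=-\Psi_{jl}f_jf_l$. Direct differentiation gives $\omega_{jl}\ge0$
for $j\ne l$. Also $\sum_l\omega_{jl}=0$, since $\Psi_j$ is homogeneous of degree
zero. Consequently
\[
F'(t)=\frac12\iint\sum_{j<l}\omega_{jl}
\Big\{t^{-2}\big|\nabla_w\log(f_j/f_l)\big|^2
-\big|\nabla_u\log(f_j/f_l)\big|^2\Big\}.
\]
The first term in braces equals $|b_j-b_l|^2/(1+t)^2$. For the second, note that
$\nabla_u\log f_j=\{\mu(b_j+u/t)-u\}/t$, where $\mu(h)$ is the mean of the density
proportional to $\exp\{\ip hv-V(v)-|v|^2/(2t)\}$. The Jacobian of $\mu$ is the
covariance of that density, which is at most $(1+1/t)^{-1}\mathrm{Id}$. Hence
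$|\nabla_u\log(f_j/f_l)|\le|b_j-b_l|/(1+t)$, and so $F'\ge0$.

As $t\to0$, the $L^1$ distance from $f_j$ to $c_j\psi_{b_j}(u)\phi_{1+1/t}(w)$
tends to zero. As $t\to\infty$, so does its distance to
$c_j\phi_t(u)\phi_1(w-b_j)$. Since $\Psi$ is Lipschitz and homogeneous of degree
one, $F(0+)\le F(\infty)$ is the desired inequality with $\Psi$ in place of the
maximum. Now let $m\to\infty$.
\end{proof}

Write $G=AU$ with $U$ standard Gaussian on $\R^d$. After integrating out $\beta$,
the posterior density of $U$ is $\psi_{A^\top y}$, where
\[
V(u)=\tfrac12|u|^2+y_\cdot\log\sum_in_ie^{(Au)_i}.
\]
This $V$ satisfies the assumption of Lemma~\ref{lem:comp}. The posterior of $\beta$
given $U$ depends on the data only through $y_\cdot$, so it suffices to release
$U$.

Let $x$ range over the tables with total $y_\cdot$, and put $d(x,y)=\|x-y\|_1/2$.
Define
\[
q_y=\max_xe^{-\eps d(x,y)}\psi_{A^\top x},\qquad M_y=\int q_y ,
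\]
and let $Q_y$ have density $q_y/M_y$. We have $q_y\ge\psi_{A^\top y}$, and so
$M_y\ge1$. Also $q_{y'}\le e^\eps q_y$ when $d(y,y')=1$. If $M_y\le1+\alpha$ for all
$y$, it follows that $Q$ is $(\eps+\alpha)$-private for the fixed total and that
$\TV(Q_y,P_y)\le1-1/M_y\le\alpha$.

It remains to bound $M_y$. Put $b_x=A^\top(x-y)$. Lemma~\ref{lem:comp} and a
translation give
\[
M_y\le E\exp\max_x\big\{\ip{b_x}{U}-\tfrac12|b_x|^2-\eps\,d(x,y)\big\}.
\]
Let $C=\{u:\max_i(Au)_i-\min_i(Au)_i\le\eps\}$. The vector $x-y$ is a sum of
$d(x,y)$ differences of coordinate vectors. Hence $\ip{b_x}{c}\le\eps\,d(x,y)$ for
every $c\in C$, and the expression in braces is at most
$\ip{b_x}{U-c}-|b_x|^2/2\le|U-c|^2/2$. Thus
$M_y\le E\exp\{\mathrm{dist}(U,C)^2/2\}$.

By assumption $\Pr(U\in C)\ge\Phi(z)$, where $z=\Phi^{-1}(1-\alpha)\ge1$. The
second classical fact then gives
\[
M_y\le1-\alpha+\int_0^\infty e^{t^2/2}\,\Phi'(z+t)\,dt
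=1-\alpha+\frac{\Phi'(z)}z\le1+\alpha .
\]
The last step uses the Mills ratio bound $\alpha\ge z\Phi'(z)/(1+z^2)$. \qed

\begin{thebibliography}{99}\small

\bibitem[Besag et~al.(1991)]{bym}
Besag, J., York, J., and Molli\'e, A. (1991). Bayesian image restoration, with two
applications in spatial statistics. \emph{Ann. Inst. Statist. Math.}, 43, 1--20.

\bibitem[Borell(1975)]{borell}
Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space.
\emph{Invent. Math.}, 30, 207--216.

\bibitem[Brascamp and Lieb(1976)]{bl}
Brascamp, H.~J. and Lieb, E.~H. (1976). On extensions of the Brunn--Minkowski and
Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 366--389.

\bibitem[De(2012)]{de}
De, A. (2012). Lower bounds in differential privacy. In \emph{TCC}.

\bibitem[Dimitrakakis et~al.(2014)]{dim}
Dimitrakakis, C., Nelson, B., Mitrokotsa, A., and Rubinstein, B. (2014). Robust and
private Bayesian inference. In \emph{ALT}.

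\bibitem[Dwork et~al.(2006)]{dmns}Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to
sensitivity in private data analysis. In \emph{TCC}.

\bibitem[Fitzsimons(2026)]{fitz}
Fitzsimons, J. (2026). Pure-DP statistical query release at the conjectured
square-root rate. arXiv:2607.20418.

\bibitem[Gelfand and Vounatsou(2003)]{mcar}
Gelfand, A.~E. and Vounatsou, P. (2003). Proper multivariate conditional
autoregressive models for spatial data analysis. \emph{Biostatistics}, 4, 11--25.

\bibitem[Gopi et~al.(2022)]{gll}
Gopi, S., Lee, Y.~T., and Liu, D. (2022). Private convex optimization via
exponential mechanism. In \emph{COLT}.

\bibitem[Hardt and Talwar(2010)]{ht}
Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. In
\emph{STOC}.

\bibitem[Lin et~al.(2025)]{lin}
Lin, Y., Wang, E., Ma, Y.-A., and Wang, Y.-X. (2025). Purifying approximate
differential privacy with randomized post-processing. arXiv:2503.21071.

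\bibitem[Machanavajjhala et~al.(2008)]{map}
Machanavajjhala, A., Kifer, D., Abowd, J., Gehrke, J., and Vilhuber, L. (2008).
Privacy: Theory meets practice on the map. In \emph{ICDE}.

\bibitem[Minami et~al.(2016)]{minami}
Minami, K., Arai, H., Sato, I., and Nakagawa, H. (2016). Differential privacy
without sensitivity. In \emph{NeurIPS}.

\bibitem[Quick(2021a)]{quicka}
Quick, H. (2021a). Generating Poisson-distributed differentially private synthetic
data. \emph{J. R. Statist. Soc. A}, 184, 1093--1108.

\bibitem[Quick(2021b)]{quickb}
Quick, H. (2021b). Improving the utility of Poisson-distributed, differentially
private synthetic data via prior predictive truncation with an application to CDC
WONDER. arXiv:2103.03833.

\bibitem[Quick and Waller(2018)]{qw}
Quick, H. and Waller, L.~A. (2018). Using spatiotemporal models to generate
synthetic data for public use. \emph{Spat. Spatiotemporal Epidemiol.}, 27, 37--45.

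\bibitem[Slepian(1962)]{slepian}
Slepian, D. (1962). The one-sided barrier problem for Gaussian noise.
\emph{Bell Syst. Tech. J.}, 41, 463--501.

\bibitem[Wang et~al.(2015)]{wfs}
Wang, Y.-X., Fienberg, S.~E., and Smola, A. (2015). Privacy for free: Posterior
sampling and stochastic gradient Monte Carlo. In \emph{ICML}.

\bibitem[Zhou and Liu(2026)]{zl}
Zhou, R. and Liu, F. (2026). On inherent privacy of posterior sampling: A unified
R\'enyi-divergence framework. arXiv:2610.19573.

\bibitem[Zou(2026)]{zou}
Zou, Z. (2026). Pure differentially private query release via Laplace input
smoothing. arXiv:2611.04721.

\end{thebibliography}
\end{document}
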